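# When Does Conditioning Gain Information in a Randomized Play the Winner Trial?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a response-adaptive trial, the information conditional on the treatment sample sizes can exceed the unconditional information. This has been seen in exact calculations for small trials. The question considered here is what decides whether such a gain survives in large trials. It is answered for the randomized play the winner rule that starts with $\alpha$ balls of each type and adds $\beta$ balls per response. To leading order, information is gained exactly when the observed allocation falls where its limiting density is log-convex. A dichotomy follows. If $\alpha\ge\beta$, the probability of a gain tends to zero for all success probabilities. If $\alpha<\beta$, its limit approaches one as the success probabilities approach one. The expected information loss and the second-order conditional mean squared errors of the two maximum likelihood estimates are also found. The main tool is a local limit theorem for the sample sizes that can be differentiated twice in the success probabilities.

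## 1 Introduction

A response-adaptive design uses the outcomes of earlier subjects to steer later subjects toward the better treatment. The best known example is the randomized play the winner (RPW) rule [Wei and Durham (1978)]. In the RPW$(\alpha,\beta)$ rule an urn starts with $\alpha$ balls for each of two treatments. Each subject is assigned by a draw with replacement. A success adds $\beta$ balls of the type drawn, and a failure adds $\beta$ balls of the other type.

The distribution of the resulting sample sizes depends on the success probabilities $p_1$ and $p_2$. Conditioning on the sample sizes has therefore been regarded as wasteful [Wei et al. (1990), Begg (1990)]. Lane (2019) challenged this view. He computed the ratio of conditional to unconditional information exactly for up to 100 subjects, and found that it often exceeds one when $p_1=p_2=0.9$. He argued heuristically that the ratio remains random, and that gains persist, in large samples. He also suggested a connection with the phase transition at $p_1+p_2=3/2$, above which the sample sizes are no longer asymptotically normal [Smythe and Rosenberger (1995)].

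This paper asks which RPW rules have a gain that persists. The answer depends on the initial urn, although the limiting allocation proportion does not. A gain persists for some success probabilities if and only if $\alpha<\beta$. In particular, it never persists for the RPW$(1,1)$ rule of Lane's distribution study. For every rule with $\alpha<\beta$, on the other hand, there are success probabilities at which nearly every large trial gains information by conditioning.

The closest probabilistic work concerns the elephant random walk, which corresponds to the urn composition when $p_1=p_2$. Guérin et al. (2025) study the log-concavity of its limit law. Trinas and Valle (2026) prove a local limit theorem above the transition and show that log-concavity can fail. Pemmasani (2026) obtains convergence of spatial differences of the mass function, and log-concavity for the start corresponding to $\alpha=\beta$. These results rest on the recurrence for the mass function of a one-dimensional Markov chain. They do not determine conditional information, because the sample size is not a Markov chain by itself and the derivatives required are in the parameters.

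Section 2 fixes notation. Section 3 gives an expansion of the relative information and the limiting probability of a gain. Section 4 shows how a gain affects the precision of estimation, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Preliminaries

Let $N_k(n)$ and $S_k(n)$ be the numbers of subjects and successes on treatment $k=1,2$ among the first $n$ subjects. Write $\boldsymbol N$ and $\boldsymbol S$ for the corresponding vectors, and put $q_k=1-p_k$. The following is assumed throughout.

**Condition 2.1**

1. Subjects are allocated by the RPW$(\alpha,\beta)$ rule, with $\alpha,\beta>0$ fixed.
2. Each response is observed before the next allocation.
3. Given the past, a subject on treatment $k$ succeeds with probability $p_k\in(0,1)$.

The unconditional maximum likelihood estimate (UMLE) is $\hat p_k=S_k(n)/N_k(n)$. Define
$$
\Lambda=\operatorname{diag}\left\{\frac{N_k(n)}{p_kq_k}\right\},\qquad \boldsymbol Z=\Lambda^{1/2}(\hat{\boldsymbol p}-\boldsymbol p).
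$$
The matrix $\Lambda$ is the information in a non-adaptive trial with the same sample sizes. In statements about convergence in probability, quantities that are undefined on an event of vanishing probability, such as $N_1(n)=0$, may be given any value there.

### 2.1 *The Limiting Allocation*

Put
$$
\lambda=p_1+p_2-1,\qquad \nu=\frac{q_2}{q_1+q_2},\qquad
s_n=\begin{cases}\sqrt n,&\lambda<1/2,\\ \sqrt{n\log n},&\lambda=1/2,\\ n^\lambda,&\lambda>1/2.\end{cases}
$$
It is known [see Zhang (2014), Section 3.1], and is included in Lemma 1 below, that
$$
W_n=\frac{N_1(n)-n\nu}{s_n}\longrightarrow W
$$
in distribution. For $\lambda\le1/2$ the limit is centered normal. Its variance is $\nu(1-\nu)(3+2\lambda)/(1-2\lambda)$ if $\lambda<1/2$, and $4\nu(1-\nu)$ if $\lambda=1/2$. For $\lambda>1/2$ the limit depends on $\alpha/\beta$.

Two vectors will be needed:
$$
\boldsymbol g=\nabla_{\boldsymbol p}\nu=\frac{1}{1-\lambda}\begin{pmatrix}\nu\\ -(1-\nu)\end{pmatrix},\qquad
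\boldsymbol b=\frac{1}{1-\lambda}\begin{pmatrix}\sqrt{\nu p_1q_1}\\ -\sqrt{(1-\nu)p_2q_2}\end{pmatrix}.
$$
The second is the limit of $\sqrt n\,\Lambda^{-1/2}\boldsymbol g$.

## 3 Information

### 3.1 *Relative Information*

Let $I_{\boldsymbol S,\boldsymbol N}$ be the Fisher information in the whole trial. Let $I_{\boldsymbol S|\boldsymbol N}$ be the Fisher information in the conditional distribution of $\boldsymbol S$ given $\boldsymbol N$. The relative efficiency of Lane (2019) is the random matrix
$$
R_n=\operatorname{Var}[\boldsymbol Z\mid\boldsymbol N]=\Lambda^{-1/2}I_{\boldsymbol S|\boldsymbol N}\Lambda^{-1/2}.
$$
The first theorem describes its departure from the identity matrix $\boldsymbol I_2$.

**Theorem 1.** *Under Condition 2.1, $W$ has a real-analytic density $f$, and*
$$
\frac{s_n^2}{n}(R_n-\boldsymbol I_2)-(\log f)''(W_n)\,\boldsymbol b\boldsymbol b^T\longrightarrow0 \tag{1}
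$$
*in probability. Further, $\mathcal I(f)=\int (f')^2/f$ is finite, and*
$$
\frac{s_n^2}{n^2}\left\{I_{\boldsymbol S,\boldsymbol N}-\mathrm E[I_{\boldsymbol S|\boldsymbol N}]\right\}\longrightarrow \mathcal I(f)\,\boldsymbol g\boldsymbol g^T. \tag{2}
$$

Below the transition $(\log f)''$ is constant, and the eigenvalues of $R_n$ tend to $1$ and $2/\{(1-\lambda)(3+2\lambda)\}<1$. At and above the transition $R_n\to\boldsymbol I_2$, so a first-order limit cannot distinguish a gain from a loss. Above the transition, (1) identifies the deciding term. It has order $n^{1-2\lambda}$, it is random, and its sign is that of the curvature of $\log f$ at the observed allocation.

Equation (2) gives the expected cost of conditioning. Its order is $n$ below the transition, $n/\log n$ at the transition, and $n^{2(q_1+q_2)}$ above it.

### 3.2 *The Probability of a Gain*

As in the examples of Lane (2019), conditioning is said to *gain information* when $\operatorname{Tr}(R_n)/2>1$. The following is the main result.

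**Theorem 2.** *Under Condition 2.1,*
$$
\gamma(\boldsymbol p):=\lim_{n\to\infty}P\{\operatorname{Tr}(R_n)/2>1\}=P\{(\log f)''(W)>0\}.
$$

1. *If $\lambda\le1/2$, or if*
$$
(\beta-\alpha)\lambda\le(\beta+2\alpha)\min(q_1,q_2), \tag{3}
$$
*then $\gamma(\boldsymbol p)=0$. In particular, if $\alpha\ge\beta$ then $\gamma(\boldsymbol p)=0$ for every $\boldsymbol p$.*
2. *If $\alpha<\beta$, then $\gamma(\boldsymbol p)\to1$ as $\boldsymbol p\to(1,1)$, along any path.*

Thus $\sup_{\boldsymbol p}\gamma(\boldsymbol p)$ is zero when $\alpha\ge\beta$ and one when $\alpha<\beta$. The choice of the trace is not essential. By (1), the same limit holds for the event $\det R_n>1$, and for the event $\boldsymbol c^TR_n\boldsymbol c>\boldsymbol c^T\boldsymbol c$ whenever $\boldsymbol c^T\boldsymbol b\ne0$.

The source of the threshold is the classical Pólya urn, to which the RPW rule reduces when there are no failures. Its limit law is Beta$(\alpha/\beta,\alpha/\beta)$. This density is log-concave for $\alpha\ge\beta$, and strictly log-convex on $(0,1)$ for $\alpha<\beta$.

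Part 2 is compatible with the expected loss in (2). Since $\mathrm E[(\log f)''(W)]=-\mathcal I(f)<0$, the frequent gains are outweighed by rare, large losses.

#### 3.2.1 *Examples*

For the RPW$(1,1)$ rule, the probability of a gain tends to zero at every $\boldsymbol p$, and $R_n$ converges to a constant matrix. The large-sample behavior suggested by Lane (2019) therefore does not occur for this rule. This does not conflict with his exact calculations. The expansion (1) discards terms of relative order $s_n/n$, and at $p_1=p_2=0.9$ and $n=100$ this ratio is still about $0.4$.

For the RPW$(1,2)$ rule with $p_1=p_2=p$, condition (3) gives $\gamma=0$ for $p\le5/6$, while $\gamma\to1$ as $p\to1$. The phase transition is at $p=3/4$. Crossing it is necessary for a lasting gain, but is not sufficient even when $\alpha<\beta$.

## 4 Conditional Estimation

Let $\tilde{\boldsymbol p}$ be the conditional maximum likelihood estimate (CMLE), which maximizes the likelihood of $\boldsymbol S$ given $\boldsymbol N$. If there is no unique maximizer, give it any value in $[0,1]^2$. Put $\tilde{\boldsymbol Z}=\Lambda^{1/2}(\tilde{\boldsymbol p}-\boldsymbol p)$.

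**Theorem 3.** *Under Condition 2.1, if $\lambda>1/2$ then*
$$
\begin{aligned}
\mathrm E[\tilde{\boldsymbol Z}\tilde{\boldsymbol Z}^T\mid\boldsymbol N]&=\boldsymbol I_2-n^{1-2\lambda}\left\{(\log f)''(W_n)\,\boldsymbol b\boldsymbol b^T+o_p(1)\right\},\\
\mathrm E[\boldsymbol Z\boldsymbol Z^T\mid\boldsymbol N]&=\boldsymbol I_2+n^{1-2\lambda}\left\{\frac{f''}{f}(W_n)\,\boldsymbol b\boldsymbol b^T+o_p(1)\right\}.
\end{aligned}
$$

In a non-adaptive trial the sample proportions have $\mathrm E|\boldsymbol Z|^2=2$. Since $(\log f)''>0$ implies $f''>0$, a gain of information implies
$$
\mathrm E[|\tilde{\boldsymbol Z}|^2\mid\boldsymbol N]<2<\mathrm E[|\boldsymbol Z|^2\mid\boldsymbol N],
$$
outside an event of vanishing probability. The CMLE is then more precise than the UMLE. It is also more precise than the sample proportions would have been had the same sample sizes been fixed in advance.

The CMLE can beat the UMLE without a gain of information. The difference of the two coefficients is $f''/f+(\log f)''=4(\sqrt f)''/\sqrt f$. To leading order, the CMLE therefore has the smaller conditional mean squared error exactly where $\sqrt f$ is convex.

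## 5 Discussion

For the RPW rule, both positions in the debate over conditioning are partly correct. The expected loss of information diverges for every rule and every $\boldsymbol p$. When $\alpha\ge\beta$, a loss also occurs with probability tending to one. When $\alpha<\beta$ and both treatments are sufficiently effective, however, most large trials gain information, and the CMLE converts the gain into precision.

The results are limits at fixed $\boldsymbol p$, and no claim is made about the sample size at which they become accurate. The pointwise comparisons use Lane's $R_n$, whose benchmark is $\Lambda$. Benchmarks that agree with $\Lambda$ only to first order can give different second-order terms. Two questions remain open for $\alpha<\beta$: the exact boundary of the set $\{\gamma>0\}$, and whether $R_n\ge\boldsymbol I_2$ can persist in Loewner order. The rank-one limit in (1) does not decide the latter.

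## A Proof of Theorem 1

Divide all ball counts by $\beta$. The urn then starts from masses $(a,a)$, where $a=\alpha/\beta$, and gains one unit ball per subject. Other initial masses $(u,v)$, with $u,v\ge0$ and $u+v>0$, will also be used.

After $i$ subjects, let $\tau_i=u+v+i$ be the total mass, $U_i$ the type 1 mass, and $\mathscr F_i$ the history. Let $T_i$ indicate that subject $i$ receives treatment 1. Let $X_i$ indicate that the ball then added has type 1. Then
$$
\mathrm E[T_i\mid\mathscr F_{i-1}]=\frac{U_{i-1}}{\tau_{i-1}},\qquad
\mathrm E[X_i\mid\mathscr F_{i-1}]=q_2+\lambda\frac{U_{i-1}}{\tau_{i-1}}.
$$
Write $\delta_i$ and $\varepsilon_i$ for $T_i$ and $X_i$ minus these conditional means.

The following *splitting property* is standard [see Chauvin et al. (2015)]. Partition the balls present at time $m$ into groups, and put each later ball in the group of the ball whose draw produced it. Given $\mathscr F_m$, the group masses evolve as a classical Pólya urn. The groups, each indexed by its own number of draws, are independent RPW urns, and they are independent of that Pólya urn. This holds because every draw adds unit mass whatever the response.

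Fix $\boldsymbol p$, compute $s_n$ from $\boldsymbol p$, and let
$$
\mathcal P_n=\{\boldsymbol p':|\boldsymbol p'-\boldsymbol p|\le(\log n)^{-2}\}.
$$
Throughout, $n$ is large. Positive constants $c,C$ may change from line to line and may depend on $\boldsymbol p$ and the initial masses.

**Lemma 1.** *For any initial masses there is a non-degenerate $W$ such that, under any sequence $\boldsymbol p_n\in\mathcal P_n$,*
$$
\frac{N_1(n)-n\nu(\boldsymbol p_n)}{s_n}\to W\ \text{in distribution},\qquad P\{|N_1(n)-n\nu(\boldsymbol p_n)|\ge xs_n\}\le Ce^{-cx^2}\quad(x\ge0).
$$
*For $\lambda\le1/2$, $W$ has the normal law in Section 2.1. For $\lambda>1/2$, put $D_i=U_i-\nu\tau_i$ and $G_i=\Gamma(\tau_i+\lambda)/\Gamma(\tau_i)$. Then $W=M/\lambda$, where under $\boldsymbol p$*
$$
M=\lim_{i\to\infty}\frac{D_i}{G_i}=\frac{D_0}{G_0}+\sum_{i\ge1}\frac{\varepsilon_i}{G_i}. \tag{4}
$$

*Proof.* Write $\nu',\lambda'$ for the values at $\boldsymbol p_n$, and for now define $D_i$ with $\nu'$. Then $D_i=(1+\lambda'/\tau_{i-1})D_{i-1}+\varepsilon_i$. Summing $T_i-\nu'=D_{i-1}/\tau_{i-1}+\delta_i$ gives
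$$
N_1(n)-n\nu'=w_{0n}D_0+\sum_{i=1}^n(w_{in}\varepsilon_i+\delta_i),\qquad
w_{in}=\sum_{j=i}^{n-1}\frac1{\tau_j}\prod_{l=i}^{j-1}\Big(1+\frac{\lambda'}{\tau_l}\Big).
$$
Let $w(y)=(y^{-\lambda}-1)/\lambda$, read as $-\log y$ when $\lambda=0$. Uniformly on $\mathcal P_n$,
$$
w_{in}=w(i/n)\{1+O(1/i+1/\log n)\}\quad(1\le i\le n),\qquad w_{0n}=O\{1+w(1/n)\}.
$$
Hence $\sum_{i=0}^n(1+|w_{in}|)^2=O(s_n^2)$, and Azuma's inequality gives the tail bound.

The recursion also gives $\mathrm E D_i^2=O(s_i^2)$ for $2\le i\le n$. Thus $U_i/\tau_i\to\nu$ in $L^2$ as $i\to\infty$, uniformly in $n\ge i$. The conditional variances of $\varepsilon_i$ and $\delta_i$ therefore tend to $\nu(1-\nu)$, and their conditional covariance tends to $\lambda\nu(1-\nu)$.

If $\lambda\le1/2$, then $\max_i|w_{in}|=o(s_n)$. The martingale central limit theorem applies, with variance
$$
\nu(1-\nu)\lim_{n\to\infty} s_n^{-2}\sum_{i=1}^n\{w(i/n)^2+2\lambda w(i/n)+1\}.
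$$
This equals the value in Section 2.1.

If $\lambda>1/2$, then $n^{-\lambda}w_{in}\to1/(\lambda G_i)$ for each fixed $i$. After scaling, the terms with $i>m$ have total variance at most $Cm^{1-2\lambda}$. The law of the first $m$ steps is continuous in the parameter. Letting $n$ and then $m$ tend to infinity gives the limit $M/\lambda$. The series (4) is an $L^2$-bounded martingale with $\operatorname{Var}\varepsilon_1>0$, so $M$ exists and is non-degenerate. ∎

For the initial masses $(a,a)$, let $\varphi_n(t;\boldsymbol p')=\mathrm E_{\boldsymbol p'}e^{\mathrm itN_1(n)}$. The usual score bound allows a factor $\sqrt n$ for each derivative in $\boldsymbol p'$. Above the transition that is too large at the relevant frequencies $t\asymp1/s_n$. The next lemma gives the required order.

**Lemma 2.** *For $1\le r\le4$ and $\boldsymbol p'\in\mathcal P_n$, every partial derivative of $\varphi_n(t;\boldsymbol p')$ of order $r$ in $\boldsymbol p'$ has modulus at most $C(\log n+n|t|)^r$.*

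*Proof.* Represent the urn by a recursive forest, as Kürsten (2016) does for the elephant random walk. There are two roots of weight $a$, with $X$-values 1 and 0. Vertex $i\ge1$ has weight one and chooses its parent among the earlier vertices in proportion to weight.

Independently of the forest, give vertex $i$ independent potential responses $Y_{i1},Y_{i2}$ with means $p_1',p_2'$. The trial is generated by
$$
T_i=X_{\mathrm{parent}(i)},\qquad X_i=T_iY_{i1}+(1-T_i)(1-Y_{i2}).
$$
Call $i$ a *reset* if $Y_{i1}\ne Y_{i2}$. At a reset, $X_i$ does not depend on $T_i$. Vertices are resets independently, with probability at least $c$.

An expectation is affine in the mean of each separate $Y_{ik}$. As in Russo's (1981) formula, a derivative of order $r$ is therefore bounded by
$$
\mathrm E\sum_I\big|\Delta_Ie^{\mathrm itN_1(n)}\big|. \tag{5}
$$
Here $I$ ranges over ordered $r$-tuples of distinct variables $Y_{ik}$, and $\Delta_I$ is the mixed difference in those variables.

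For each subject $j$, list its non-root strict ancestors upward, stopping after the fifth reset if there is one. Call this list $A_j$, and put $L_i=\#\{j:i\in A_j\}$.

Whatever values are given to the variables in $I$, changing one of them at vertex $i$ changes $N_1(n)$ by at most $L_i$. Indeed, suppose $i$ is a strict ancestor of $j$ outside $A_j$. Then five resets lie between them. One of these is untouched by $I$, and it blocks the change from reaching $T_j$.

Let $i_1,\dots,i_d$ be the vertices touched by $I$ that have no touched strict descendant. Select one variable of $I$ at each. These vertices have disjoint sets of descendants. For each setting of the other $r-d$ variables, $N_1(n)$ is therefore additive in the selected ones, and the mixed difference factorizes. It follows that
$$
\big|\Delta_Ie^{\mathrm itN_1(n)}\big|\le2^r\prod_{l=1}^d|t|L_{i_l}.
$$
The other variables lie at $i_1,\dots,i_d$ or at their ancestors. If $H$ is the height of the forest, there are at most $CH^{r-d}$ choices for them. Since $\sum_iL_i=\sum_j|A_j|$, expression (5) is at most
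$$
C\,\mathrm E\Big(H+|t|\sum_j|A_j|\Big)^r.
$$

Each $|A_j|$ is stochastically dominated by a fixed negative binomial variable, so $\|\sum_j|A_j|\|_{L^4}\le Cn$. To bound $H$, let $Q_i$ be the sum of $\text{weight}\times2^{\text{depth}}$ over the vertices present at time $i$. Then $\mathrm EQ_{i+1}=(1+2/\tau_i)\mathrm EQ_i$. Hence $\mathrm E2^H\le Cn^2$, which gives $\|H\|_{L^4}\le C\log n$. ∎

The next proof obtains Fourier decay from independent subtrees, an idea used for Quicksort by Fill and Janson (2000).

**Lemma 3.** *For $\boldsymbol p'\in\mathcal P_n$ and $|t|\le\pi$, $|\varphi_n(t;\boldsymbol p')|\le Ce^{-cs_n|t|}$.*

*Proof.* Let $\psi_k(t)$ be the larger modulus of the characteristic functions of $N_1(k)$ for the starts $(1,0)$ and $(0,1)$. The corresponding limits in Lemma 1 are non-degenerate. So there is $\eta>0$ such that both limiting characteristic functions have modulus below one on $0<|y|\le\eta$. Choose a small $t_0>0$, and define an integer $l$ and a set $K$ as follows.

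- If $0<|t|\le t_0$, let $l$ be the largest integer with $s_l|t|\le\eta/2$, and let $K=\{l,\dots,2l\}$. Then $s_k|t|\in[\eta/4,\eta]$ on $K$. Since $l$ is large and $\mathcal P_n\subset\mathcal P_k$ for $k\le n$, Lemma 1 gives $\psi_k(t)\le1-c$ for $k\in K$, $k\le n$.
- If $t_0<|t|\le\pi$, let $l=2$ and $K=\{2\}$. From a single ball, $N_1(2)$ is a constant plus a Bernoulli variable with mean $p_1'$ or $q_2'$. Again $\psi_2(t)\le1-c$.

In both cases $|K|\ge l/2$ and $s_n|t|\le C(1+n/l)$. Put $m=\lfloor n/(16l)\rfloor$. It is enough to prove the bound $Ce^{-cm}$ when $m$ is large.

Split the urn at time $m$, with each of the $m$ added balls forming its own group. Let $k_j$ be the number of draws from group $j$ between times $m+1$ and $n$. By the splitting property,
$$
|\varphi_n(t;\boldsymbol p')|\le\mathrm E\prod_{j\le m/4}\psi_{k_j}(t).
$$
Put $n_j'=n-m-\sum_{i<j}k_i$ and $\tau=\tau_m-j+1\in[m/2,2m]$. The conditional law of $k_j$ is beta-binomial:
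$$
P\{k_j=k\mid k_1,\dots,k_{j-1}\}=\frac{\tau-1}{n_j'+\tau-1}\prod_{i=0}^{k-1}\frac{n_j'-i}{n_j'-i+\tau-2}.
$$
If $n_j'\ge n/4$ and $k\le2l$, the first factor is at least $c/l$ and the product is at least $e^{-2}$. Thus $k_j\in K$ with conditional probability at least $c$. Successive conditioning gives
$$
\mathrm E\prod_{j\le m/4}\psi_{k_j}(t)\mathbf 1\{n_j'\ge n/4\}\le e^{-cm}.
$$

If $n_j'<n/4$ for some $j\le m/4$, the share of mass held by the first $\lfloor m/4\rfloor$ groups has risen from at most $1/4$ to at least $1/2$. This share is a martingale with increments bounded by $1/\tau_i$, $i>m$. By Azuma's inequality that event also has probability at most $e^{-cm}$. ∎

For integers $j$ and vectors $|\boldsymbol h|\le1$, define
$$
x_{nj}=\frac{j-n\nu}{s_n},\qquad f_{nj}(\boldsymbol h)=s_nP_{\boldsymbol p+\boldsymbol hs_n/n}\{N_1(n)=j\}.
$$
Write $\|\cdot\|_r$ for the $C^r$ norm in $\boldsymbol h$ on the closed unit disc. The Landau–Kolmogorov interpolation inequality states that
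$$
\|F\|_{r-1}\le C\|F\|_0^{1/r}\|F\|_r^{1-1/r}. \tag{6}
$$

**Lemma 4.** *$W$ has a real-analytic density $f$, and*
$$
\sup_j\big\|f_{nj}(\boldsymbol h)-f(x_{nj}-\boldsymbol g^T\boldsymbol h)\big\|_2\to0,\qquad \|f_{nj}\|_2\le Ce^{-cx_{nj}^2}.
$$

*Proof.* Let
$$
F_{ny}(\boldsymbol h)=e^{-\mathrm iyn\nu/s_n}\varphi_n(y/s_n;\boldsymbol p+\boldsymbol hs_n/n),\qquad |y|\le\pi s_n.
$$
The parameters involved lie in $\mathcal P_n$. Lemma 2 gives $\|F_{ny}\|_4\le C(1+|y|)^4$, and Lemma 3 gives $\|F_{ny}\|_0\le Ce^{-c|y|}$. By (6), $\|F_{ny}\|_3\le Ce^{-c|y|}$.

By Lemma 1, $F_{ny}(\boldsymbol h)\to e^{\mathrm iy\boldsymbol g^T\boldsymbol h}\mathrm Ee^{\mathrm iyW}$ for each $y$, uniformly in $\boldsymbol h$. The characteristic function of $W$ thus decays exponentially. Hence $f$ exists, is real-analytic, and has bounded derivatives of each order.

Fourier inversion gives
$$
f_{nj}(\boldsymbol h)=\frac1{2\pi}\int_{-\pi s_n}^{\pi s_n}e^{-\mathrm iyx_{nj}}F_{ny}(\boldsymbol h)\,dy.
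$$
It follows that $\|f_{nj}\|_3\le C$. Dominated convergence proves the first assertion in the norm $\|\cdot\|_0$, and (6) improves this to $\|\cdot\|_2$.

The same formula gives a constant $C_1$ with $f_{nj}\le C_1$ and $|f_{nj}-f_{nj'}|\le C_1|x_{nj}-x_{nj'}|$. Put $z=f_{nj}(\boldsymbol h)$. At least $s_nz/(2C_1)$ lattice points lie within distance $z/(2C_1)$ of $x_{nj}$, and $f_{nj'}(\boldsymbol h)\ge z/2$ at each of them. Therefore
$$
\frac{z^2}{4C_1}\le P_{\boldsymbol p+\boldsymbol hs_n/n}\{|W_n-x_{nj}|\le1\}\le Ce^{-cx_{nj}^2},
$$
by Lemma 1. Another application of (6) gives the second assertion. ∎

*Proof of (1).* Fix $0<j<n$, and put $(n_1,n_2)=(j,n-j)$. Define
$$
\ell(\boldsymbol p)=\log P_{\boldsymbol p}\{N_1(n)=j\},\qquad \boldsymbol\mu(\boldsymbol p)=\mathrm E_{\boldsymbol p}[\hat{\boldsymbol p}\mid N_1(n)=j].
$$
The likelihood is proportional to $\prod_kp_k^{S_k}q_k^{n_k-S_k}$. Differentiating finite sums gives
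$$
\boldsymbol\mu-\boldsymbol p=\Lambda^{-1}\nabla\ell,\qquad
\dot{\boldsymbol\mu}=\operatorname{Var}[\hat{\boldsymbol p}\mid N_1(n)=j]\,\Lambda=\Lambda^{-1/2}R_n\Lambda^{1/2}, \tag{7}
$$
where $\dot{\boldsymbol\mu}$ is the Jacobian. Differentiating the first identity and comparing it with the second yields
$$
R_n-\boldsymbol I_2=\Lambda^{-1/2}(\nabla^2\ell)\Lambda^{-1/2}+\operatorname{diag}\Big\{\frac{1-2p_k}{n_k}\,\partial_k\ell\Big\}. \tag{8}
$$
These are forms of the missing information identity [Louis (1982); Lane (2019), Lemma 1].

Let $\mathcal K$ be a compact subset of $\{f>0\}$. By Lemma 4,
$$
\nabla\ell=-\frac n{s_n}\{(\log f)'(x_{nj})\boldsymbol g+o(1)\},\qquad
\nabla^2\ell=\frac{n^2}{s_n^2}\{(\log f)''(x_{nj})\boldsymbol g\boldsymbol g^T+o(1)\}. \tag{9}
$$
This holds uniformly for $x_{nj}\in\mathcal K$, and uniformly over parameters in any ball about $\boldsymbol p$ of radius $o(s_n/n)$.

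For such $j$, $\sqrt n\Lambda^{-1/2}\boldsymbol g\to\boldsymbol b$. The last term of (8) is $O(1/s_n)=o(n/s_n^2)$. Finally, $\mathcal K$ can be chosen so that $\liminf P\{W_n\in\mathcal K\}$ is arbitrarily close to one. This proves (1).

*Proof of (2).* By the variance decomposition of the score, $I_{\boldsymbol S,\boldsymbol N}-\mathrm E[I_{\boldsymbol S|\boldsymbol N}]$ is the Fisher information in $N_1(n)$. The left side of (2) is therefore
$$
\frac1{s_n}\sum_{j=0}^n\frac{\nabla f_{nj}(\boldsymbol 0)\nabla f_{nj}(\boldsymbol 0)^T}{f_{nj}(\boldsymbol 0)}.
$$
A non-negative function $F$ on the disc satisfies Glaeser's inequality $|\nabla F(\boldsymbol 0)|^2\le CF(\boldsymbol 0)\|F\|_2$. To see this, apply Taylor's formula at distance $\{F(\boldsymbol 0)/\|F\|_2\}^{1/2}$ in the direction $-\nabla F(\boldsymbol 0)$.

By Lemma 4 the summands are thus bounded by $Ce^{-cx_{nj}^2}$. Viewed as step functions of $x$, they converge to $\{(f')^2/f\}\boldsymbol g\boldsymbol g^T$ away from the isolated zeros of $f$. Dominated convergence proves (2) and the finiteness of $\mathcal I(f)$. ∎

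## B Proof of Theorem 2

The analytic function $ff''-(f')^2$ is not identically zero. Otherwise $f$ would be the exponential of a linear function on an interval, and hence on the whole line. Thus $(\log f)''(W)$ has no atom at zero. Taking traces in (1) gives the formula for $\gamma$.

*Part 1.* The normal case is immediate, so suppose $\lambda>1/2$ and (3) holds. It suffices to show that $M$ has a log-concave density. The induction below is of the type in Kurtz (1972). It was applied to the elephant random walk by Guérin et al. (2025, Proposition 2.2) and Pemmasani (2026).

Let $x_k=P\{U_i=a+k\}$ and $y_k=P\{U_{i+1}=a+k\}$. Put $\rho(k)=q_2+\lambda(a+k)/\tau_i$ and $d=\lambda/\tau_i$. For $1\le k\le i$, write $A=\rho(k-1)$ and $B=1-\rho(k)$, so that $y_k=Ax_{k-1}+Bx_k$. Expansion gives
$$
\begin{aligned}
y_k^2-y_{k-1}y_{k+1}={}&(A^2-d^2)(x_{k-1}^2-x_{k-2}x_k)+(B^2-d^2)(x_k^2-x_{k-1}x_{k+1})\\
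&+(A-d)(B-d)(x_{k-1}x_k-x_{k-2}x_{k+1})+d^2(x_{k-1}-x_k)^2.
\end{aligned}
$$
For $i\ge1$ we have $\tau_i\ge2a+1$, so (3) implies
$$
A-d\ge q_2-\frac{\lambda(1-a)}{\tau_i}\ge0,\qquad B-d\ge q_1-\frac{\lambda(1-a)}{\tau_i}\ge0.
$$
If $(x_k)$ is log-concave, all four terms are non-negative. The law of $U_1$ has two support points, so by induction every $U_i$ has a log-concave mass function.

Sums of a log-concave sequence over a sliding window are log-concave. By (4), and since $M$ has a continuous density, $x\mapsto P\{x<M\le x+\epsilon\}$ is therefore log-concave for each $\epsilon>0$. Dividing by $\epsilon$ and letting $\epsilon\to0$ proves part 1.

*Part 2.* In this part $a<1$ is fixed, and constants are uniform over all $\boldsymbol p$ with $\lambda\ge3/4$. Put $V=\nu+M$ and $V_m=\nu+D_m/G_m$. The density $f_V$ is an affine rescaling of $f$, so
$$
\gamma(\boldsymbol p)=P\{(\log f_V)''(V)>0\}.
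$$
It will be shown that, as $\boldsymbol p\to(1,1)$, $f_V$ converges to the Beta$(a,a)$ density with two derivatives, uniformly on compact subsets of $(0,1)$.

For $i\ge1$, the standard bounds on gamma ratios give $\tau_i^{3/4}/2\le G_i\le\tau_i$. By (4) and Azuma's inequality,
$$
P\{|V-V_m|>\eta\}\le2e^{-c\eta^2\sqrt m}. \tag{10}
$$
For fixed $m$, as $\boldsymbol p\to(1,1)$, we have $G_m\to\tau_m$. The law of $V_m$ then tends to that of the type 1 proportion in a classical Pólya urn after $m$ draws. With (10), this shows that $V\to\mathrm{Beta}(a,a)$ in distribution.

Fix a small $\eta>0$. Let $\chi$ be smooth, with $0\le\chi\le1$, supported in $(2\eta,1-2\eta)$, and equal to one on $[3\eta,1-3\eta]$. The claim is that
$$
\big|\mathrm E[\chi(V)e^{\mathrm itV}]\big|\le C_\eta(1+|t|)^{-4}. \tag{11}
$$
Take $|t|$ large and $m=\lfloor|t|^{1/2}\rfloor$. Let $\mathcal E$ be the event that at least eight balls of each type were added in the first $m$ steps.

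If fewer than eight type 1 balls were added, then
$$
V_m=\frac{U_m}{G_m}-\nu\Big(\frac{\tau_m}{G_m}-1\Big)\le\frac{a+8}{G_m}\le\eta.
$$
Likewise $V_m\ge1-\eta$ if fewer than eight type 2 balls were added. By (10), the complement of $\mathcal E$ contributes at most $2e^{-c\eta^2\sqrt m}$ to (11).

On $\mathcal E$, form eight groups, each with one unit ball of each type. Put all other balls in group 0. The quantity $D_i$ is additive over groups, and $G_i\sim i^\lambda$. The splitting property therefore gives, conditionally on $\mathscr F_m$,
$$
M=\sum_{j=0}^8B_j^\lambda M^{(j)}.
$$
Here $(B_0,\dots,B_8)$ is Dirichlet$(\tau_m-16,2,\dots,2)$. The $M^{(j)}$ are independent of this vector and of each other. For $j\ge1$, $M^{(j)}$ is the limit (4) for the start $(1,1)$.

By part 1, this last law is log-concave. Its variance $\sigma^2$ is at least $\operatorname{Var}(\varepsilon_1)/9\ge c$, because $P\{X_1=1\}=(p_1+q_2)/2\in[3/8,5/8]$. A log-concave density is unimodal and bounded by $1/\sigma$ [Lovász and Vempala (2007), Lemma 5.5]. Its total variation is thus at most $2/\sigma$, and its characteristic function is bounded by $C/|y|$. On $\mathcal E$ it follows that
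$$
\big|\mathrm E[e^{\mathrm iyV}\mid\mathscr F_m]\big|\le\frac C{|y|^8}\,\mathrm E\prod_{j=1}^8B_j^{-1}
=\frac C{|y|^8}\frac{\Gamma(\tau_m)}{\Gamma(\tau_m-8)}\le C\Big(\frac{\tau_m}{|y|}\Big)^8.
$$

Write $\chi(x)=\int\hat\chi(z)e^{\mathrm izx}dz$. The contribution of $\mathcal E$ to (11) is
$$
\int\hat\chi(z)\,\mathrm E[\mathbf 1_{\mathcal E}e^{\mathrm i(t+z)V}]\,dz.
$$
The range $|z|\le|t|/2$ contributes $O(|t|^{-4})$ by the preceding bound. The remaining range does so by the rapid decay of $\hat\chi$. This proves (11).

The Fourier transform of $\chi f_V$ converges pointwise, and by (11) it has an integrable bound even after multiplication by $t^2$. Fourier inversion gives the asserted convergence with two derivatives.

The logarithm of the Beta$(a,a)$ density has second derivative $(1-a)\{x^{-2}+(1-x)^{-2}\}\ge8(1-a)>0$. Hence $(\log f_V)''>0$ on $(3\eta,1-3\eta)$ once $\boldsymbol p$ is close enough to $(1,1)$. Consequently
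$$
\liminf_{\boldsymbol p\to(1,1)}\gamma(\boldsymbol p)\ge P\{3\eta<\mathrm{Beta}(a,a)<1-3\eta\}.
$$
Letting $\eta\to0$ completes the proof. ∎

## C Proof of Theorem 3

Put $e_n=n^{1-2\lambda}$. As in Appendix A, it suffices to work conditionally on $N_1(n)=j$, uniformly for $x_{nj}$ in a compact subset of $\{f>0\}$.

By (7) and (9),
$$
\mathrm E[\boldsymbol Z\mid\boldsymbol N]=\Lambda^{-1/2}\nabla\ell=-e_n^{1/2}\{(\log f)'(x_{nj})\boldsymbol b+o(1)\}.
$$
Adding the outer product of this vector to $R_n$ gives the expansion for the UMLE.

For the CMLE, let $\mathcal B_n$ be the closed ball about $\boldsymbol p$ of radius $r_n=n^{-1/2}\log n$. Since $\lambda>1/2$, we have $r_n=o(s_n/n)$. Equations (7)–(9) show that, uniformly for $\boldsymbol p'\in\mathcal B_n$,
$$
\boldsymbol\mu(\boldsymbol p')-\boldsymbol p'=O(1/s_n),\qquad
\dot{\boldsymbol\mu}(\boldsymbol p')=\dot{\boldsymbol\mu}(\boldsymbol p)+o(e_n)=\boldsymbol I_2+O(e_n).
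$$

Suppose $|\hat{\boldsymbol p}-\boldsymbol p|\le r_n/2$. Then $\boldsymbol p'\mapsto\hat{\boldsymbol p}+\boldsymbol p'-\boldsymbol\mu(\boldsymbol p')$ is a contraction of $\mathcal B_n$ into itself. Its fixed point solves the conditional likelihood equation $\boldsymbol\mu(\boldsymbol p')=\hat{\boldsymbol p}$. The conditional model is an exponential family in the logits, with non-singular covariance. The fixed point is therefore the unique CMLE.

Put $\boldsymbol\xi=\Lambda^{1/2}\{\hat{\boldsymbol p}-\boldsymbol\mu(\boldsymbol p)\}$, which has conditional mean zero and covariance $R_n$. Integrating $\dot{\boldsymbol\mu}$ along the segment from $\boldsymbol p$ to $\tilde{\boldsymbol p}$, and using (7), gives
$$
\tilde{\boldsymbol Z}=\{R_n^{-1}+o(e_n)\}\boldsymbol\xi,
$$
with a uniform error term.

If instead $|\hat{\boldsymbol p}-\boldsymbol p|>r_n/2$, then one of the martingales $S_k(n)-p_kN_k(n)$ exceeds $c\sqrt n\log n$ in modulus. By Lemma 4, $P\{N_1(n)=j\}\ge c/s_n$. Azuma's inequality therefore bounds the conditional probability of this event by $Cs_ne^{-c\log^2n}$. Both $\tilde{\boldsymbol Z}$ and $\boldsymbol\xi$ are bounded by $C\sqrt n$, so the event contributes $o(e_n)$ to their second moments.

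It follows that
$$
\mathrm E[\tilde{\boldsymbol Z}\tilde{\boldsymbol Z}^T\mid\boldsymbol N]=R_n^{-1}+o(e_n)=\boldsymbol I_2-(R_n-\boldsymbol I_2)+o(e_n).
$$
The expansion for the CMLE now follows from (1). ∎
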